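# How far the $\mathcal U$-gradient can remain a subgradient: a sharp dimension bound for hyperbolic active manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a partly smooth convex function, Miller and Malick identify the $\mathcal U$-Hessian with the Riemannian Hessian by taking the $\mathcal U$-gradient as dual parameter. They show that this vector is a subgradient near a strong minimizer. We determine how large that neighborhood can be made in the following setting: the active manifold is isometric to a ball of radius $r$ in hyperbolic space of fixed dimension $p\ge2$, and the objective on it is a small $C^2$ perturbation of half the squared distance to the center. For one such objective, the property can hold on the whole ball only in ambient dimension at least $(1-o(1))(p-1)r/\log r$ as $r\to\infty$, whatever the embedding and the convex extension. Conversely, one embedding in dimension $(1+o(1))(p-1)r/\log r$ serves all sufficiently small perturbations. Without the perturbation, or without the subgradient requirement, a dimension independent of $r$ suffices.

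## 1. Introduction

### 1.1. Motivation

Let $f:\mathbb R^n\to\mathbb R$ be convex and partly smooth relative to a manifold $\mathcal M$ [10]. Miller and Malick [13] compare Newton's method on $\mathcal M$ with the method built from the $\mathcal U$-Lagrangian [9], which depends on a subgradient $g$. They single out the choice $g=g_{\mathcal U}(x)$, the Riemannian gradient of $f|_{\mathcal M}$. This choice is available only if

$$g_{\mathcal U}(x)\in\partial f(x).\tag{1.1}$$

Condition (1.1) has two equivalent forms. The first is that $g_{\mathcal U}(x)$ is the shortest subgradient, which is the one selected in [15]. The second is that $x$ minimizes $f$ over its own normal space, which is needed if the $\mathcal V$-step is to be computed by minimization [13, (3.14)].

Theorem 2.12 of [13] gives (1.1), with the relative interior of $\partial f(x)$, near any *strong minimizer*, that is, any $\bar x\in\mathcal M$ with $0\in\operatorname{ri}\partial f(\bar x)$. It gives no size for the neighborhood. Could a global version hold when $f|_{\mathcal M}$ is strongly geodesically convex?

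A particular $f$ may fail simply because its subdifferentials are small. We therefore fix only the intrinsic problem, a Riemannian manifold with a function on it, and allow the best isometric embedding and the best convex extension. An obstruction remains, and it is the dimension $n$. For the hyperbolic problems studied here, the radius on which (1.1) can be guaranteed in $\mathbb R^n$ is asymptotic to $n\log n/(p-1)$.

The identification of the two Hessians at a strong minimizer has since been extended to prox-regular functions [11], but it remains a local statement. Isometric embedding alone imposes no growth on $n$: Blanuša [4] embeds the whole hyperbolic space in finite dimension. Tao [16] uses Nash's theorem to realize flows in Euclidean potential wells, with no convexity requirement. The closest dimension-dependent restriction on convex gradient flows is the bound of Manselli and Pucci [12] on the length of one trajectory. Ours instead counts how many different trajectories can coexist. Exponential volume growth also underlies the oracle lower bounds of [7, 5], which concern the number of queries. We know of no published bound on the dimension needed for (1.1).

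Section 2 provides two tools from convex analysis. Section 3 proves the lower bound, and Section 4 constructs the matching embedding. Section 5 shows which requirements are responsible for the growth of the dimension.

### 1.2. Notation and assumptions

*Basic notation.* Smooth means $C^\infty$, and logarithms are natural. The integer $p\ge2$ is fixed. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $p$, but not on $r$ unless a subscript says so.

*Hyperbolic space.* Let $\mathbb H^p$ have curvature $-1$, distance $d$ and origin $o$. In polar coordinates $(\rho,\theta)$, with $\theta$ in the unit sphere $\mathbb S\subset\mathbb R^p$, its metric is $d\rho^2+\sinh^2\!\rho\,|d\theta|^2$. We write $\mathbb B_r=\{\rho<r\}$ and use $\nabla$ for covariant derivatives. Set $F_0=\rho^2/2$ and

$$\mathcal F_\varepsilon=\{F_0+h\;:\;h\text{ smooth},\ \ |h|,\ |\nabla h|,\ |\nabla^2h|\le\varepsilon\text{ on }\mathbb H^p\}.$$

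We always assume $0<\varepsilon\le1/2$. Each $F\in\mathcal F_\varepsilon$ then has $\nabla^2F\succeq\frac12 I$ and a unique minimizer, which lies in $\mathbb B_1$.

*Partial smoothness.* A convex $f:\mathbb R^n\to\mathbb R$ is partly smooth relative to a submanifold $\mathcal M$ if $f|_{\mathcal M}$ is smooth, $\partial f$ is continuous on $\mathcal M$, and the affine hull of $\partial f(x)$ is a translate of the normal space at each $x\in\mathcal M$. All subgradients at $x$ then have the same tangential part, namely $g_{\mathcal U}(x)$ [13, Lemma 2.4 and (4.13)].

**Definition 1.1.** A *realization of $F$ of radius $r$ in $\mathbb R^n$* consists of a smooth isometric embedding $\iota:\mathbb B_r\to\mathbb R^n$ and a convex $f:\mathbb R^n\to\mathbb R$ such that $f\circ\iota=F$ and $f$ is partly smooth relative to $\mathcal M=\iota(\mathbb B_r)$. It is *persistent* if (1.1) holds on all of $\mathcal M$, and *strictly persistent* if $g_{\mathcal U}(x)\in\operatorname{ri}\partial f(x)$ on all of $\mathcal M$.

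In any realization, $g_{\mathcal U}\circ\iota=d\iota(\nabla F)$.

### 1.3. Main result

**Theorem 1.2 (Sharp dimension).** *Fix $p\ge2$.*

*(i) For every $\varepsilon$ there is an $F\in\mathcal F_\varepsilon$ such that, for all large $r$, every persistent realization of $F$ of radius $r$ in $\mathbb R^n$ satisfies*
$$n\ \ge\ \Big(1-\frac{C}{\sqrt{\log r}}\Big)\frac{(p-1)\,r}{\log r}.$$

*(ii) There is an $\varepsilon_0=\varepsilon_0(p)>0$ with the following property. For all large $r$ there is one isometric embedding of $\mathbb B_r$ in $\mathbb R^n$, with*
$$n\ \le\ \Big(1+\frac{C\log\log r}{\log r}\Big)\frac{(p-1)\,r}{\log r},$$
*on which every $F\in\mathcal F_{\varepsilon_0}$ has a strictly persistent realization by a strongly convex $f$.*

The modulus of strong convexity in (ii) may depend on $r$.

**Corollary 1.3 (Radius of persistence).** *Fix $p\ge2$ and $\varepsilon\le\varepsilon_0$. Let $r(n)$ be the supremum of the radii for which every $F\in\mathcal F_\varepsilon$ has a persistent realization in $\mathbb R^n$. Then*
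$$r(n)=(1+o(1))\,\frac{n\log n}{p-1}\qquad(n\to\infty).$$

*Proof.* A persistent realization restricts to smaller balls. It also extends to larger dimensions, by adding the norm of the new variables to $f$. It remains to invert the two bounds of Theorem 1.2. □

These results limit the region where (1.1) can hold. They do not affect the local quadratic convergence proved in [13].

## 2. Convex Functions with a Prescribed Restriction

We need a way to build realizations and a way to exclude them.

### 2.1. Convex extension

For an isometric immersion $\iota$, define the *gap*

$$\Gamma_F(x,y)=F(y)-F(x)-\langle d\iota_x(\nabla F),\,\iota(y)-\iota(x)\rangle .$$

Persistence implies $\Gamma_F\ge0$. The next lemma gives a converse. It uses the usual extension by a supremum of minorants; see [3] for smooth extensions of this kind.

**Lemma 2.1 (Extension).** *Let $\iota:\overline{\mathbb B}_r\to\mathbb R^n$ be a smooth isometric embedding and let $F$ be smooth. Let $g:\overline{\mathbb B}_r\to\mathbb R^n$ be continuous, and suppose that for some $\mu>0$*
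$$F(y)-F(x)-\langle g(x),\iota(y)-\iota(x)\rangle\ge\mu|\iota(y)-\iota(x)|^2\qquad\text{for all }x,y.$$
*Then $F$ has a realization $(\iota,f)$ in which $f$ is strongly convex and $g(x)\in\operatorname{ri}\partial f(\iota(x))$ for all $x$.*

*Proof.* Let $P_x$ be the projection onto the normal space at $\iota(x)$. By Taylor's formula and compactness, there is an $\eta>0$ with $\eta|P_x(\iota(y)-\iota(x))|\le\frac\mu4|\iota(y)-\iota(x)|^2$ for all $x,y$. Set
$$f(z)=\max_{x\in\overline{\mathbb B}_r}\Big\{F(x)+\langle g(x),z-\iota(x)\rangle+\eta|P_x(z-\iota(x))|+\tfrac\mu4|z-\iota(x)|^2\Big\}.$$
This function is finite and strongly convex. At $z=\iota(y)$ the expression in braces is at most $F(y)-\frac\mu2|\iota(y)-\iota(x)|^2$. So the maximum equals $F(y)$ and is attained only at $x=y$.

The subdifferential of a maximum of a continuous family of convex functions over a compact set is the convex hull of the active subdifferentials [8, Sect. VI.4.4]. Hence $\partial f(\iota(y))$ is $g(y)$ plus the ball of radius $\eta$ in the normal space. Partial smoothness follows. □

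### 2.2. Values along two trajectories

Two trajectories of a convex gradient flow that start close together have close values. In fact the difference of their values has small total variation, which we denote by $\operatorname{Var}$.

**Lemma 2.2 (Variation bound).** *Let $f:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz. Let $x,y:[0,T]\to\mathbb R^n$ be $C^1$ solutions of $\dot z\in-\partial f(z)$. Then*
$$\operatorname{Var}\big(f\circ x-f\circ y\big)\le L\,|x(0)-y(0)|.$$

*Proof.* Suppose first that $f$ is smooth. Let $z(s,t)$ be the trajectory starting from $(1-s)x(0)+sy(0)$. Put $J=\partial_sz$, $X=\nabla f(z)$ and $H=\nabla^2f(z)\succeq0$. Then $\dot J=-HJ$ and $\dot X=-HX$, so $\partial_t\partial_sf(z)=-2\langle X,HJ\rangle$. The Cauchy–Schwarz inequality gives
$$\int_0^T2|\langle X,HJ\rangle|\,dt\le\Big(\int_0^T2\langle X,HX\rangle\,dt\Big)^{1/2}\Big(\int_0^T2\langle J,HJ\rangle\,dt\Big)^{1/2}\le|X(s,0)|\,|J(s,0)|,$$
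because the last two integrands are $-\partial_t|X|^2$ and $-\partial_t|J|^2$. Integrating over $s\in[0,1]$ proves the claim.

In general, mollification gives smooth convex $L$-Lipschitz functions $f_\eta$ with $|f_\eta-f|\le\eta$. Let $x_\eta$ be the trajectory of $f_\eta$ from $x(0)$. The subgradient inequalities yield
$$\tfrac12\tfrac{d}{dt}|x_\eta-x|^2\le f_\eta(x)-f_\eta(x_\eta)+f(x_\eta)-f(x)\le2\eta .$$
Thus $f_\eta\circ x_\eta\to f\circ x$ as $\eta\to0$, and likewise for $y$. Total variation is lower semicontinuous under pointwise convergence. □

**Corollary 2.3.** *Let $(\iota,f)$ be a persistent realization of $F$ of radius $r$. Let $x,y$ solve $\dot z=-\nabla F(z)$ on $[0,T]$, within a compact set $Z\subset\mathbb B_r$ on which $|\nabla F|\le L$. Then*
$$\operatorname{Var}(F\circ x-F\circ y)\le L\,|\iota(x(0))-\iota(y(0))|.$$

*Proof.* Consider $\tilde f=\max_{z\in Z}\{F(z)+\langle d\iota_z(\nabla F),\,\cdot-\iota(z)\rangle\}$, which is convex and $L$-Lipschitz. By (1.1), for $z\in Z$ we have $\tilde f(\iota(z))=F(z)$ and $d\iota_z(\nabla F)\in\partial\tilde f(\iota(z))$. Apply Lemma 2.2 to $\tilde f$, $\iota\circ x$ and $\iota\circ y$. □

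## 3. The Lower Bound

We write a different binary word along each of exponentially many rays. Corollary 2.3 then keeps the rays apart in $\mathbb R^n$.

### 3.1. A hard objective

Adding bumps to a squared distance in hyperbolic space is a device of Criscitiello and Boumal [5]. Here the bumps are arranged according to an error-correcting code.

*Example 3.1.* Fix a smooth $b:\mathbb R\to[0,1]$ that is supported in $(-\frac12,\frac12)$ and equals $1$ near $0$. For large $R$ set
$$\eta=(\log R)^{-1/2},\quad R'=(1+\eta)R,\quad m=\lceil8(p-1)R\rceil,\quad w=\eta R/m,\quad\alpha=e^{-1/\eta}.$$
Choose $N=\lfloor ce^{(p-1)R}\rfloor$ points $\theta_i\in\mathbb S$ at mutual distances at least $e^{-R}$, where $c\le1$.

Choose also $N$ words $\sigma^i\in\{0,1\}^m$ at mutual Hamming distances at least $m/4$. A greedy choice succeeds, because a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of all words, by Hoeffding's inequality. Define
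$$h_R(\rho,\theta)=\alpha\sum_{i=1}^N\sum_{k=1}^m\sigma^i_k\;b\Big(\frac{\rho-R}{w}-k+\frac12\Big)\,b\big(e^R|\theta-\theta_i|\big).$$
The terms have disjoint supports, all inside the shell $R<\rho<R'$.

For $\rho\ge1$ and $l\ge1$, the polar form of the metric gives $|\nabla^l\rho|\le C_l$ and $|\nabla^l\theta|\le C_l/\sinh\rho$. Hence $|\nabla^lh_R|\le C_l\,\alpha w^{-l}$ for all $l\ge0$. Since $w\ge c\eta$, each of these bounds tends to $0$ as $R\to\infty$.

Take $R_1$ large, put $R_{j+1}=R_j'$, and set
$$F=F_0+\sum_jh_{R_j}.$$
Then $F\in\mathcal F_\varepsilon$. Moreover, $F-F_0$ and all its derivatives tend to zero at infinity.

### 3.2. Separation and packing

**Lemma 3.2 (Separation).** *Let $F$ be as in Example 3.1, and let $R=R_j$ be large. In any persistent realization of $F$ of radius $r>R'$, the $N$ points $\iota(R',\theta_i)$ are at mutual distances at least $\alpha$.*

*Proof.* In the shell, $F$ does not depend on $\theta$ near $\theta_i$. The trajectory $x_i$ starting at $(R',\theta_i)$ therefore follows its ray. Put $H(\rho)=h_R(\rho,\theta_i)$, so that $\dot\rho=-(\rho+H')$. For large $R$ we have $0\le H\le\alpha$ and $H'^2\le\alpha$. While the trajectory stays in the shell,
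$$\frac d{dt}\Big(\log\rho-\frac H{\rho^2}\Big)=-1+\frac{H'^2}{\rho^2}-\frac{2H(\rho+H')}{\rho^3}=-1+O(\alpha/R^2).$$

Let $\bar\rho(t)=R'e^{-t}$, and consider the times for which $\bar\rho(t)\ge R+w/2$. These satisfy $t\le\eta$, so
$$\log(\rho/\bar\rho)=H(\rho)/\rho^2+O(\alpha\eta/R^2).$$
In particular $|\rho-\bar\rho|=O(\alpha/R)=o(w)$, and the trajectory does stay in the shell. We also get $\rho^2/2=\bar\rho^2/2+H(\rho)+O(\alpha\eta)$, hence
$$F(x_i(t))=\tfrac12\bar\rho(t)^2+2H(\rho(t))+O(\alpha\eta).$$

When $\bar\rho=R+kw$ we have $H(\rho)=0$. When $\bar\rho=R+(k-\frac12)w$ we have $H(\rho)=\alpha\sigma^i_k$. If $\sigma_k^i\ne\sigma_k^{i'}$, the difference $F\circ x_i-F\circ x_{i'}$ thus changes by at least $\alpha$ between these two times.

These time intervals are disjoint for different $k$. So for $i\neq i'$ the variation is at least $\alpha m/4\ge2\alpha R$. Apply Corollary 2.3 on $\overline{\mathbb B}_{R'}$ with $L=2R$. □

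*Proof of Theorem 1.2(i).* Given a large $r$, choose $j$ with $R_{j+1}<r\le R_{j+2}$. Then $R=R_j$ satisfies $R=r\,(1-O((\log r)^{-1/2}))$.

The points of Lemma 3.2 lie within distance $R'$ of $\iota(o)$. Comparing Euclidean volumes gives $N\le(1+2R'/\alpha)^n$. Now
$$\log N=(p-1)R-O(1),\qquad\log(1+2R'/\alpha)=\log R+O(\sqrt{\log R}),$$
and the bound on $n$ follows. □

## 4. An Embedding of Optimal Dimension

A perturbation $h$ may take unrelated values at any two points a unit apart. We therefore seek an embedding for which $\Gamma_{F_0}$ is at least a constant on all such pairs, uniformly in $r$. Using new coordinates for each angular scale would cost a dimension of order $r$. Instead, we keep the most recent scales in reusable coordinates and compress the older ones by a factor of about $\log r$.

### 4.1. Folding the sphere

The following lemma performs the compression. Combining local bumps with the Lovász local lemma is a known technique for metric embeddings; see [14]. We need in addition an exact homothety and the sharp leading term of the dimension.

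**Lemma 4.1 (Folded spheres).** *For all $\lambda\ge1$, $D\ge1$ and $K\ge e$ there is a smooth $E:\mathbb S\to\mathbb R^m$, with $m\le(p-1)D/\log K+C$, such that*
$$|E|=1,\qquad|dE(\xi)|=\lambda|\xi|,\qquad|\nabla^2E|\le C\lambda^2,\tag{4.1}$$
$$|E(\theta)-E(\theta')|\ge\frac cK\min\{1,\lambda|\theta-\theta'|\}\qquad\text{whenever }\lambda|\theta-\theta'|\le e^D.\tag{4.2}$$
*The constants depend only on $p$.*

*Proof.* Take a smooth $\chi$ supported in $(-1,1)$ with $\sum_{l\in\mathbb Z}\chi(s-l)^2=1$. For $i\in\mathbb Z^p$ and $z\in\mathbb R^p$ put $\psi_i(z)=\prod_j\chi(z_j-i_j)$. With $q_0(s)=\sum_l\chi'(s-l)^2$ we have
$$\sum_i\psi_i^2=1,\qquad\sum_id\psi_i^2=\sum_jq_0(z_j)\,dz_j^2 .$$
Let $M=3^p$. Choose $\nu>0$ with $\nu^2>1+M\max q_0$, and a function $\phi$ with $\phi'=(\nu^2-1-Mq_0)^{1/2}$.

Call $i,i'$ *adjacent* if $|i-i'|_\infty=1$. Suppose that vectors $\tilde v_i$ have squared norm $M$ and are orthogonal for adjacent indices. Put $z=\Lambda\theta$ with $\Lambda=\lambda\sqrt{M+2p}/\nu$, and define
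$$E(\theta)=\frac1{\sqrt{M+2p}}\Big(\sum_i\psi_i(z)\tilde v_i,\ \big(\cos z_j,\ \sin z_j,\ \cos\phi(z_j),\ \sin\phi(z_j)\big)_{j\le p}\Big).$$
The indices that contribute at any one point are pairwise adjacent, so (4.1) holds. When $|z-z'|_\infty\le2$, the coordinates $(\cos z_j,\sin z_j)$ give (4.2). It remains to choose the $\tilde v_i$ so that (4.2) holds for the other pairs.

*Random choice.* Consider the unit lattice cubes that meet $\Lambda\mathbb S$. For their vertices $i$, draw $v_i$ independently and uniformly from the unit ball of $\mathbb R^{m_0}$. Set $v_i=0$ for all other $i$. Let $s=2^{p+1}$ and $\gamma=1/(2\sqrt sK)$.

For two such cubes at distance at most $\Lambda e^D/\lambda$, the *bad event* is that $|\sum t_iv_i|<\gamma$ for some unit vector $t$ supported on their vertices. A fixed $t$ has an entry of modulus at least $s^{-1/2}$. Conditioning on the other vectors shows that $|\sum t_iv_i|\le2\gamma$ has probability at most $K^{-m_0}$. Using a net of mesh $\gamma/\sqrt s$, the bad event has probability at most $P=(6sK)^sK^{-m_0}$.

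Inside a ball of radius $\ell\ge1$, a sphere meets at most $C\ell^{p-1}$ lattice cubes. So each bad event is independent of the family of all the others, except for at most $Q=Ce^{(p-1)D}$ of them. The local lemma [1, Cor. 5.1.2] states that all bad events can then be avoided if $eP(Q+1)\le1$. This holds for some $m_0\le(p-1)D/\log K+C$.

If $|z-z'|_\infty>2$, the vector $(\psi_i(z)-\psi_i(z'))_i$ has norm $\sqrt2$. We thus obtain (4.2), provided that $v_i$ forms the first $m_0$ coordinates of $\tilde v_i$.

*Exact orthogonality.* Add one coordinate for each class of adjacent pairs modulo translations by $4\mathbb Z^p$. For each adjacent pair $\{i,i'\}$, taken in either order, give that coordinate the value $1$ at $i$ and $-\langle v_i,v_{i'}\rangle$ at $i'$. All remaining new entries are zero. Distinct pairs in one class are at distance at least $3$, so adjacent vectors are now orthogonal. Their squared norms are at most $M$.

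Finally, add one coordinate for each class of $\mathbb Z^p/2\mathbb Z^p$. Use the coordinate of the class of $i$ to raise the squared norm to $M$. Adjacent indices lie in different classes, so orthogonality is kept. We have added at most $C$ coordinates. □

### 4.2. Radial maps

A *component* is a pair $(a,E)$, where $a\ge0$ is a smooth function of $\rho$ and $E$ satisfies (4.1) for some *frequency* $\lambda\ge0$. As in Blanuša's construction [4], we consider maps
$$\iota(\rho,\theta)=\big(a(\rho)E(\theta)\big)_{\text{components}} .$$
Away from $o$, such a map is isometric exactly when
$$\sum a'^2=1,\qquad\sum\lambda^2a^2=\sinh^2\rho.\tag{4.3}$$
For $x=(\rho,\theta)$ and $y=(\rho',\theta')$ we use throughout the notation
$$\Delta=\rho'-\rho,\qquad\omega=|\theta-\theta'|,\qquad t=\omega\sinh\rho,\qquad\delta_E=|E(\theta)-E(\theta')|^2 .$$

Fix a smooth $\beta$ with $\beta=0$ on $(-\infty,0]$, $\beta=1$ on $[1,\infty)$, $\beta'>0$ on $(0,1)$, and $\beta(s)=e^{-1/s}$ for small $s>0$. For a small $\tau$ with $1/\tau\in\mathbb N$, define the partition of unity
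$$\chi_0=1-\beta(\rho/\tau-1),\qquad\chi_k=\beta(\rho/\tau-k)-\beta(\rho/\tau-k-1)\quad(k\ge1).$$

Three *core* components take care of the origin: $(b_0,1)$, $(b_1,\theta)$ and $(b_2,\theta\otimes\theta)$. Their frequencies are $0$, $1$ and $\sqrt2$. Let $\sigma(\rho)=3\int_0^\rho(1-\beta(s/\tau-2))\,ds$, and set
$$b_1=\int_0^\rho\sqrt{1-\sigma^2},\qquad S_0=\sinh^2\rho-b_1^2,\qquad b_2=\Big(\frac12\int_0^\rho\chi_0S_0'\Big)^{1/2}.$$
Note that $S_0'\ge\sinh2\rho-2\rho$. The amplitude $b_0$ is chosen last.

**Lemma 4.2 (Completion by the core).** *The following holds for a sufficiently small absolute constant $\tau$. Add finitely many components to the core, so that the second equation of (4.3) holds on $[0,r]$. Suppose that the vector $\mathbf a$ of their amplitudes vanishes on $[0,\tau]$ and satisfies*
$$|\mathbf a'|\le\tau/2,\qquad\rho\,|\mathbf a'(\rho)-\mathbf a'(s)|^2\le(\rho-s)/16\quad(0\le s\le\rho\le r).\tag{4.4}$$
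*Then $b_0$ can be chosen so that $\iota$ is a smooth isometric immersion of $\overline{\mathbb B}_r$, and*
$$\Gamma_{F_0}(x,y)\ \ge\ \frac{\Delta^2}4+\frac\rho2\sum a'(\rho)\,a(\rho')\,\delta_E,\tag{4.5}$$
*where the sum includes the core.*

*Proof.* On $[0,2\tau]$ we have $\sigma=3\rho$ and $S_0=\frac{10}3\rho^4+O(\rho^6)$. Since $\chi_0$ is nonincreasing, $2b_2^2\ge\chi_0S_0$. Therefore
$$0\le b_2'=\frac{\chi_0S_0'}{4b_2}\le\big(\sqrt{S_0/2}\big)'\le\sqrt7\,\rho\qquad\text{on }(0,2\tau],$$
and $b_2'=0$ beyond $2\tau$. So $q=(\sigma^2-b_2'^2)^{1/2}$ is at least $\sqrt2\,\sigma/3$, which gives $|\mathbf a'|\le q/2$.

Set $b_0=\int_0^\rho(q^2-|\mathbf a'|^2)^{1/2}$. Both equations of (4.3) now hold. Near $0$, the functions $b_0$, $b_1/\rho$ and $b_2/\rho^2$ are analytic in $\rho^2$, so $\iota$ is smooth at $o$.

The functions $q,b_1',b_2'$ are constant beyond $3\tau$. Their Lipschitz constants stay bounded as $\tau\to0$, because $b_2'/\rho$ and $q/\rho$ converge in $C^1$ as functions of $\rho/\tau\in[0,3]$. Let $V$ be the unit vector formed by the derivatives of all the amplitudes. With $C_0$ independent of $\tau$,
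$$|V(\rho)-V(s)|\le C_0\big(\min\{\rho,3\tau\}-s\big)_++2|\mathbf a'(\rho)-\mathbf a'(s)|\qquad(s\le\rho).$$
We have $\rho(\min\{\rho,3\tau\}-s)_+^2\le9\tau^2(\rho-s)$. For small $\tau$, (4.4) thus gives $\rho|V(\rho)-V(s)|^2\le\rho-s$.

Since $\nabla F_0=\rho\,\partial_\rho$ and $\langle E(\theta),E(\theta')\rangle=1-\delta_E/2$,
$$\Gamma_{F_0}(x,y)=\frac{\Delta^2}2+\frac\rho2\int_\rho^{\rho'}|V(s)-V(\rho)|^2ds+\frac\rho2\sum a'(\rho)a(\rho')\delta_E .$$
The middle term is nonnegative if $\rho'\ge\rho$, and at least $-\Delta^2/4$ otherwise. □

From now on $\tau$ is fixed, and small enough that $b_1'\ge\frac12$. The term of $b_1$ in (4.5) is then at least $\rho\rho'\omega^2/8$. Since $\omega\le2$,
$$\Delta^2/4+\rho\rho'\omega^2/8\ \ge\ c\,(\Delta^2+\rho^2\omega^2).\tag{4.6}$$

### 4.3. The construction

We choose a small constant $\kappa>0$, and then take $r$ large. Let $W$ be the power of two in $[r/\log^3r,\ 2r/\log^3r)$, and put
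$$\zeta_T(\rho)=1-\beta\big((\rho-T)/W-10\big).$$
There are three families of components. Each component has a *date* $T\le r$, and its map $E$ comes from Lemma 4.1 with the stated parameters $(\lambda,D,K)$.

1. *Wrinkles.* For $T=k\tau$ with $k\ge1$, take the parameters $(\kappa^{-1}\sqrt k\,e^T,\ \log r,\ e)$ and
$$a=\frac{\zeta_T}\lambda\Big(\int_0^\rho\chi_kS'\Big)^{1/2},$$
where $S$ is defined in (4.7) below.

2. *Short-term codes.* For $\ell\in\{1,2,4,\dots,W\}$ and $T=j\ell$ with $j\ge1$, take $(e^T,\ \ell+1,\ e)$ and
$$a=\frac{\kappa\,\zeta_T}{\sqrt j}\;\beta\Big(\frac{\rho-T-\ell}{8\ell}\Big).$$

3. *Long-term codes.* For $T=jW$ with $j\ge1$, take $(e^T,\ W+1,\ r/\log^8r)$ and
$$a=\kappa\sqrt{W/r}\int_0^\rho\beta\Big(\frac{s-T}W-1\Big)ds .$$

The first two families are called *temporary*. Each of their amplitudes rises, stays constant, and then falls to zero during $[T+10W,\,T+11W]$. The use of block codes of all dyadic lengths resembles the tree code of Evans, Klugerman and Schulman; see [6].

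The function $S$ is the part of the angular metric left to $b_2$ and the wrinkles:
$$S=S_0-\sum_{\text{codes}}\lambda^2a^2+\sum_{k\ge1}(1-\zeta_{k\tau}^2)\int_0^\infty\chi_kS'.\tag{4.7}$$
This is an explicit recursion. The $k$th integral uses $S$ only on $[k\tau,(k+2)\tau]$, and it affects $S$ only beyond $k\tau+10W$.

**Lemma 4.3 (Admissibility).** *For small $\kappa$ and large $r$, these components satisfy the hypotheses of Lemma 4.2. The vector $\mathbf a_{\rm tmp}$ of temporary amplitudes satisfies*
$$|\mathbf a_{\rm tmp}'|+|\mathbf a_{\rm tmp}''|\le\frac{C\kappa}{\sqrt{1+\rho}},\qquad\sum_{\rm temporary}(\max a)^2\le C\kappa^2\log^2r.\tag{4.8}$$

*Proof.* In this proof the constants do not depend on $\kappa$. We have $S=S_0$ on $[0,2]$. We claim that
$$S'\ge ce^{2\rho},\qquad|S'|+|S''|+|S'''|\le Ce^{2\rho}\qquad(\rho\ge\tau).\tag{4.9}$$
These bounds hold for $S_0$. We estimate the other terms of (4.7), together with three derivatives.

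- A short-term code vanishes unless $T\le\rho-\ell$. These codes contribute at most $C\kappa^2\sum_\ell e^{2(\rho-\ell)}\le C\kappa^2e^{2\rho}$.
- The long-term codes contribute at most $Cr^2e^{2(\rho-W)}$.
- By induction along the recursion, the last sum contributes at most $Ce^{2(\rho-10W)}$.

This proves (4.9).

Next we check the square roots. For a smooth $g>0$ and small $s>0$, a change of variable gives
$$\int_0^se^{-1/v}g(v)\,dv=s^2e^{-1/s}\int_0^\infty e^{-u}\,g\Big(\frac s{1+su}\Big)\frac{du}{(1+su)^2}.\tag{4.10}$$
The last integral is smooth up to $s=0$ and is at least $c\min g$. Its first two derivatives are bounded by $C\|g\|_{C^2}$. With (4.9), this shows that $(\int_0^\rho\chi_kS')^{1/2}$ is smooth and has $C^2$ norm at most $Ce^{k\tau}$. So the $k$th wrinkle amplitude has $C^2$ norm at most $C\kappa/\sqrt k$. The second equation of (4.3) follows from (4.7) and $\sum_k\chi_k=1$.

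Summing harmonic series gives the second bound in (4.8). For the first bound, note that at most two wrinkles are rising at any $\rho$, and they have $k\ge c(1+\rho)$. For each $\ell$, at most nine short-term codes are rising, and each has
$$a'^2+a''^2\le\frac{C\kappa^2}{j\ell^2}\le\frac{C\kappa^2}{(1+\rho)\ell}.$$
The falling amplitudes contribute at most $C\kappa\log r/W\le\kappa/\sqrt r$ in norm. This proves (4.8).

Considering separately $\rho-s\le1$ and $\rho-s\ge1$, we deduce from (4.8) that
$$\rho|\mathbf a'_{\rm tmp}(\rho)-\mathbf a'_{\rm tmp}(s)|^2\le C\kappa^2(\rho-s).$$
The slopes of the long-term codes rise one after another, so
$$\sum a'^2\le\kappa^2,\qquad\sum|a'(\rho)-a'(s)|^2\le C\kappa^2(\rho-s)/r,$$
where the sums run over these codes. Hence (4.4) holds for small $\kappa$. □

We now fix $\kappa$, and constants may depend on it.

The last step is to reuse coordinates cyclically, as in [4, 2]. Wrinkles whose dates are congruent modulo $13W$ are added together in one block of coordinates. We do the same for the short-term codes of each given $\ell$. From here on, $\iota$ denotes the resulting map.

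Amplitudes that share a block have supports at distance at least $2W$. So $\iota$ is still an isometric immersion, and (4.5) still holds when $|\Delta|<2W$. For other pairs, (4.8) shows that the gap changes by at most
$$2\rho\,|\mathbf a'_{\rm tmp}(\rho)|\,|\mathbf a_{\rm tmp}(\rho')|\le C\sqrt r\log r.\tag{4.11}$$

The wrinkles occupy $13W/\tau$ blocks of dimension $O(\log r)$. For each $\ell$, the short-term codes occupy $13W/\ell$ blocks of dimension $O(\ell)$. The total dimension is therefore
$$n\le\frac rW\Big(\frac{(p-1)(W+1)}{\log(r/\log^8r)}+C\Big)+CW\log r\le\Big(1+\frac{C\log\log r}{\log r}\Big)\frac{(p-1)r}{\log r}.\tag{4.12}$$

### 4.4. A uniform gap

**Lemma 4.4 (Uniform gap).** *For large $r$ and all $x,y\in\overline{\mathbb B}_r$,*
$$\Gamma_{F_0}(x,y)\ge c\,\big(\Delta^2+\min\{1,(1+\rho)t^2\}\big).\tag{4.13}$$

*Proof.* The only negative terms in (4.5) come from amplitudes that are falling at $\rho$. Let $\mathcal N$ be their total absolute value. By (4.8) and $\rho/W\le\log^3r$,
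$$\mathcal N\le C\log^5r\cdot\max_{\rm falling}\delta_E\le C\log^5r.\tag{4.14}$$
If $|\Delta|\ge W/2$, then (4.11) and (4.14) give $\Gamma_{F_0}\ge\Delta^2/8$. So assume $|\Delta|<W/2$. If $\omega=0$, (4.5) suffices, so assume also $\omega>0$.

Put $s=-\log\omega>-1$ and $u=\rho-s$. For $\ell\ge1$, the date $T_\ell=\ell\max\{1,\lceil s/\ell\rceil\}$ satisfies
$$1\le e^{T_\ell}\omega\le e^{\ell+1},\qquad u-\ell-1\le\rho-T_\ell\le u.\tag{4.15}$$

*Case $u\ge4W$.* Consider the long-term code of date $T_W$. By (4.15), $\rho\ge T_W+2W$. Hence $a'(\rho)=\kappa\sqrt{W/r}$ and $a(\rho')\ge cW\sqrt{W/r}$. By (4.2), $\delta_E\ge c\log^{16}r/r^2$. Its term in (4.5) is thus at least
$$c\,\frac{W^3\log^{16}r}{r^3}\ge c\log^7r\ge\mathcal N+1,$$
which gives (4.13).

*Case $u<4W$.* A falling component has $T\le\rho-10W$, so
$$\delta_E\le C\lambda^2\omega^2\le Cr\,e^{2u-20W}.$$
Such components exist only when $\rho\ge10W$, and then $e^u\le3t$. By (4.14), $\mathcal N\le e^{-W}\min\{1,t^2\}$. It is therefore enough to obtain (4.13) from the nonnegative terms of (4.5).

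The term $\Delta^2/4$ suffices if $|\Delta|\ge\tau/4$, and (4.6) suffices if $\rho\le2\tau$. Assume that neither holds. Two possibilities remain.

If $4\le u<4W$, choose a power of two $\ell$ with $4\ell\le u<8\ell$. Consider the short-term code of date $T_\ell=j\ell$. By (4.15), $2\ell\le\rho-T_\ell\le8\ell$. Hence
$$a'(\rho)\ge\frac c{\ell\sqrt j},\qquad a(\rho')\ge\frac c{\sqrt j},\qquad\delta_E\ge c .$$
Since $\rho\ge j\ell$, its term is at least $c$.

If $u<4$, choose $k\ge1$ with $\frac12\le\rho/\tau-k\le\frac32$. By (4.9), the $k$th wrinkle has $a'(\rho)\ge c/\sqrt k$ and $a(\rho')\ge c/\sqrt k$. Its frequency satisfies
$$c\sqrt{1+\rho}\;t\le\lambda\omega\le C\sqrt r\le r,$$
so (4.2) applies. Since $\rho\ge k\tau$, its term is at least $c\min\{1,(1+\rho)t^2\}$. □

### 4.5. Perturbing the objective

**Lemma 4.5 (Stability).** *For large $r$ and every $F\in\mathcal F_\varepsilon$, we have $|\Gamma_F-\Gamma_{F_0}|\le C\varepsilon\,\Gamma_{F_0}$ on $\overline{\mathbb B}_r\times\overline{\mathbb B}_r$.*

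*Proof.* Write $F=F_0+h$ and $\Gamma=\Gamma_{F_0}(x,y)$. Let $v=d\iota_x^*(\iota(y)-\iota(x))$ be the tangential part of the chord. We must bound
$$\Gamma_h=h(y)-h(x)-\langle\nabla h(x),v\rangle .$$

Suppose first that $\rho\le1$. Since $d(x,y)\le|\Delta|+\pi t/2$, Lemma 4.4 gives $\Gamma\ge c\,d(x,y)^2$. On $\overline{\mathbb B}_2$ the amplitudes do not depend on $r$, so (4.1) bounds the $C^2$ norm of $\iota$ there. If $\rho'\le2$, Taylor's formula gives $|\Gamma_h|\le C\varepsilon\,d(x,y)^2$. If $\rho'>2$, then $d(x,y)\ge1$ and $|\Gamma_h|\le2\varepsilon\,d(x,y)$. In both cases we are done.

Now let $\rho\ge1$. By the definition of $\Gamma$, the radial part of $v$ is $\Delta+(\Delta^2/2-\Gamma)/\rho$. Hence
$$|\langle v,\partial_\rho\rangle-\Delta|\le C\Gamma.\tag{4.16}$$

For the angular part, let $\xi$ be a unit tangent vector of $\mathbb S$ at $\theta$, and put $\hat\xi=\xi/\sinh\rho$. With $z=(\rho,\theta')$, write $\langle v,\hat\xi\rangle=I_1+I_2$, where
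$$I_1=\langle d\iota_x\hat\xi,\iota(z)-\iota(x)\rangle=\frac1{\sinh\rho}\sum a(\rho)^2\langle dE(\xi),E(\theta')-E(\theta)\rangle,$$
$$I_2=\langle d\iota_x\hat\xi,\iota(y)-\iota(z)\rangle .$$
The definitions of Section 4.3 give
$$\max_{a(\rho)\ne0}\lambda\le C\sqrt\rho\,\sinh\rho,\qquad\sum a(\rho)^2\lambda\le C\sinh\rho.\tag{4.17}$$
For the second bound, the core contributes at most $C\rho^2$. The three families contribute at most $C\sum_{k\tau\le\rho}e^{k\tau}$, $C\sum_\ell e^{\rho-\ell}$ and $Cr^2e^{\rho-W}$, respectively.

It follows that $|I_1|\le C$. Also $|I_2|\le|\Delta|$, because $\iota$ is isometric.

If $t\ge1$ or $|\Delta|\ge1$, then $\Gamma\ge c(1+\Delta^2)$. So $|v|\le C\Gamma$, and $|\Gamma_h|\le2\varepsilon+\varepsilon|v|\le C\varepsilon\Gamma$.

Finally, suppose that $t\le1$ and $|\Delta|\le1$. Let $s\mapsto\theta_s$, $s\in[0,1]$, be a shortest arc from $\theta$ to $\theta'$, with initial velocity $\dot\theta$. Then $|\dot\theta|\le\pi\omega/2$. The curve $(\rho+s\Delta,\theta_s)$ has initial velocity $v_0=\Delta\partial_\rho+\dot\theta$. Its squared speed and its covariant acceleration are at most $C(\Delta^2+t^2)$. Thus
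$$|h(y)-h(x)-\langle\nabla h(x),v_0\rangle|\le C\varepsilon\Gamma,$$
and it remains to show that $|v-v_0|\le C\Gamma$.

By (4.1), $\langle dE(\xi),E(\theta')-E(\theta)\rangle=\lambda^2\,\xi\cdot\dot\theta+O(\lambda^3\omega^2)$. Together with (4.3), (4.17) and $|I_1|\le C$, this gives
$$|I_1-\langle v_0,\hat\xi\rangle|\le C\min\{1,\sqrt\rho\,t^2\}\le C\Gamma .$$
Since $dE(\xi)\perp E(\theta)$, we also have
$$|I_2|\le\frac{|\dot\theta|}{\sinh\rho}\sum\lambda^2a(\rho)\,|a(\rho')-a(\rho)|\le C\sqrt\rho\;t\,|\Delta|,$$
by Cauchy–Schwarz, (4.3) and (4.17). So $|I_2|\le C|\Delta|\min\{1,\sqrt\rho\,t\}\le C\Gamma$. These two estimates and (4.16) give $|v-v_0|\le C\Gamma$. □

*Proof of Theorem 1.2(ii).* If $\iota(x)=\iota(y)$, then $\Gamma_{F_0}(x,y)+\Gamma_{F_0}(y,x)=0$, and Lemma 4.4 forces $x=y$. Thus $\iota$ embeds $\overline{\mathbb B}_r$, in the dimension (4.12).

Choose $\varepsilon_0\le\frac12$ so that $C\varepsilon_0\le\frac12$ in Lemma 4.5. For $F\in\mathcal F_{\varepsilon_0}$,
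$$\Gamma_F(x,y)\ge\tfrac12\Gamma_{F_0}(x,y)\ge c_r\,d(x,y)^2\ge c_r|\iota(x)-\iota(y)|^2 .$$
Apply Lemma 2.1 with $g=d\iota(\nabla F)$. □

## 5. The Role of the Hypotheses

The growth of the dimension needs both the perturbation and the global condition (1.1). If either is removed, a fixed dimension is enough.

**Theorem 5.1 (Bounded dimension).** *Let $n_0=p^2+3p+1$ and $r\ge1$.*

*(i) The function $F_0$ has a strictly persistent realization of radius $r$ in $\mathbb R^{n_0}$.*

*(ii) Every $F\in\mathcal F_{1/2}$ has a realization of radius $r$ in $\mathbb R^{2n_0}$ in which $f$ is strongly convex and has a strong minimizer on $\mathcal M$.*

*Proof.* (i) Add to the core the single component
$$a=\frac1\lambda\Big(\int_0^\rho(1-\chi_0)S_0'\Big)^{1/2},\qquad E(\theta)=\frac1{\sqrt p}\big(\cos(\sqrt p\,\lambda\theta_j),\ \sin(\sqrt p\,\lambda\theta_j)\big)_{j\le p}.$$
The amplitude is smooth by (4.10), and the second equation of (4.3) holds. Condition (4.4) holds when $\lambda$ is large enough in terms of $r$. All amplitudes are nondecreasing, so (4.5) and (4.6) give $\Gamma_{F_0}\ge c_rd^2$. As before, $\iota$ is an embedding and Lemma 2.1 applies.

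(ii) The coordinates $z_j$ of this embedding lie in $[-r,r]$. Replace each of them by $r(\cos(z_j/r),\sin(z_j/r))$. We obtain an isometric embedding $\iota$ into a sphere of $\mathbb R^{2n_0}$ centered at the origin. The vector $\iota(x)$ is then normal to $\mathcal M$, and
$$\langle\iota(x),\iota(x)-\iota(y)\rangle=\tfrac12|\iota(x)-\iota(y)|^2 .$$

The second fundamental form takes normal values, so
$$\Gamma_F(x,\exp_x\xi)=\tfrac12\nabla^2F(\xi,\xi)+O_{r,F}(|\xi|^3).$$
At the minimizer $\bar x$ we also have $\Gamma_F(\bar x,y)=F(y)-F(\bar x)>0$ for $y\ne\bar x$. By compactness, the ratio $\Gamma_F(x,y)/|\iota(x)-\iota(y)|^2$ is bounded below. For $x$ in some neighborhood $\Omega$ of $\bar x$, it is bounded below by a positive constant.

Take a smooth $\psi\ge0$ that vanishes near $\bar x$ and equals a large constant outside $\Omega$. Lemma 2.1 applies to $g=d\iota(\nabla F)+\psi\,\iota$, and $g(\bar x)=0$. □

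By part (ii), the objective of Example 3.1 occurs, for every radius and in a fixed dimension, under all the standing assumptions of [13] and with a strong minimizer. Theorem 2.12 of [13] gives (1.1) near that minimizer. By Theorem 1.2(i), no choice of embedding and convex function in that dimension extends (1.1) beyond a fixed radius.

*Remark 5.2.* On $\mathbb B_r$ the Hessian of $F_0$ has condition number of order $r$, but ill-conditioning is not the cause of the lower bound. Consider instead the metric $d\rho^2+J(\rho)^2|d\theta|^2$ with $J=\rho(1+\rho^2/\rho_0^2)^{\varepsilon/2}$. The Hessian of $\rho^2/2$ has eigenvalues $1$ and $\rho J'/J\in[1,1+\varepsilon]$.

Given a large $R$, choose $\rho_0$ so small that $J(R)\ge e^R$. The function $h_R$ of Example 3.1 then has $C^2$ norm at most $\varepsilon$. Lemma 3.2 and the packing argument apply unchanged to $\rho^2/2+h_R$. So for every $n$ and $\varepsilon$ there is a function on a $p$-dimensional Riemannian ball, with all Hessian eigenvalues in $[1-\varepsilon,\,1+2\varepsilon]$, that has no persistent realization in $\mathbb R^n$.
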